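# Identification and Estimation of Invertible Systems with Discrete Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies smooth simultaneous equations $Y_j=m_j(Y_{-j},Z_j,U_j)$, $1\le j\le J$, in which each $m_j$ is unknown and increasing in a scalar shock, and each instrument $Z_j$ takes finitely many values. No index, additive or triangular structure is imposed. Suppose the shock density lies in a semiparametric family, such as the product densities or all finite normal mixtures. We show that generic systems are then identified by binary instruments if $J\ge3$, and by one binary and one ternary instrument if $J=2$. The argument is local in $Y$, and for such local identification the order condition is sharp. If all instruments act monotonically and two take at least three values, the shock density may also be arbitrary on a compact set. For independent shocks or a Gaussian copula, sufficiently high smoothness $\beta$, and balls on which generic rank conditions hold, we further prove that: (i) the inverse problem is well posed, (ii) a minimum distance estimator attains the minimax rate $n^{-\beta/(2\beta+J)}$, and (iii) average structural slopes and the copula parameter have $\sqrt n$ asymptotically normal estimators.

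KEYWORDS: Simultaneous equations, nonseparable models, discrete instruments, minimax rates.

## 1 Introduction

Invertibility in the unobservables lets an economic model dispense with additive errors while retaining well defined counterfactuals. With a single unobservable, such a model is a family of conditional quantile restrictions, which is the basis of the semiparametric estimator in Santos (2011). Santos names the scalar unobservable as one of two main restrictions of his analysis. It excludes the leading example of an invertible model, a market with a demand shock and a supply shock.

With several unobservables even identification is delicate. Benkard and Berry (2006) found an error in the general theorems of Brown (1983) and Roehrig (1988), and conjectured that exclusion restrictions might restore some of their conclusions. Matzkin (2008, 2015) and Berry and Haile (2018) obtained positive results when each shock enters through an index shared with a continuously distributed instrument. Many credible instruments, however, are discrete: a tax regime, a randomized subsidy, a storm.

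In this paper, we show that discrete instruments can recover the entire system

$$Y_j=m_j(Y_{-j},Z_j,U_j),\qquad 1\le j\le J, \tag{1}$$

where $Y$ is continuously distributed, $U$ is independent of $Z$, and $Z_j$ takes $K_j\ge2$ values. The relevant order condition is

$$\sum_{j=1}^J(K_j-1)\ge3 . \tag{2}$$

It fails only for two equations with two binary instruments. Under (2) and a semiparametric restriction on the density of $U$, the structural slopes of a generic smooth system are determined by the distribution of the data near the point of interest. When (2) fails, this local conclusion is false. With monotone instruments, two of which take at least three values, global identification needs the restriction on the density only in its tails.

The argument exploits that the data provide $\prod_jK_j$ conditional densities, while (1) contains only $\sum_jK_j$ unknown functions. Counting alone cannot exclude a second solution. The key step is to show that the linearized equations determine the structural slopes. Two equivalent systems with different slopes must therefore satisfy more independent restrictions than a generic system can meet.

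The same linearization shows that recovering (1) is a well posed problem. For independent shocks or a Gaussian copula, under rank and smoothness conditions, we bound the $L^2$ error in the structure by the $L^2$ error in the densities. This yields the minimax rate, which is that of a regression with $J$ regressors, and $\sqrt n$ inference on smooth functionals.

In related work, Torgovitsky (2015), D'Haultfœuille and Février (2015) and Gunsilius (2026) use discrete instruments in triangular models. Dunker et al. (2014) and Loh (2019) do so in one equation with an additive error. Chernozhukov et al. (2007) treat one nonseparable equation under a completeness condition, which cannot hold with discrete instruments and a continuous regressor. Brown and Wegkamp (2002) estimate parametric invertible systems, while Hausman and Taylor (1983) and Rigobon (2003) identify linear systems by restricting the dependence of shocks. To our knowledge, no earlier result identifies or estimates (1) with discrete instruments. Our results do not nest those of Matzkin or of Berry and Haile, who need no semiparametric family for the shock density.

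Several tools are borrowed. Counting Taylor coefficients goes back to Hilbert (1902), and proving generic uniqueness from tangent spaces is familiar from tensor decompositions (Chiantini and Ottaviani, 2012). One step uses an elementary case of the recovery of a matrix from its principal minors (Loewy, 1986). The stability bound rests on the coercivity theory of Nečas (1966) and Smith (1970); see Bal (2014) for overdetermined elliptic systems in other inverse problems.

Section 2 presents the model and the identification results. Section 3 derives the optimal rate, Section 4 treats inference, and Section 5 concludes. The Appendix contains all proofs.

## 2 The Model

We work with the inverses $r_{ja}$ of the functions $m_j(\cdot,a,\cdot)$ in their last argument.

**Assumption 2.1.** *(i) $J\ge2$, and $Z$ has support $\mathcal Z=\prod_j\{0,\dots,K_j-1\}$ with all $K_j\ge2$; (ii) $U\perp Z$, and $U$ has a positive $C^\infty$ density $f$ on a product $\mathcal U$ of open intervals; (iii) $r_{jZ_j}(Y)=U_j$, where $r_{ja}\in C^\infty(\mathbf R^J)$ and $\partial_jr_{ja}>0$; (iv) For each $z\in\mathcal Z$, $r_z\equiv(r_{1z_1},\dots,r_{Jz_J})$ is a diffeomorphism of $\mathbf R^J$ onto $\mathcal U$ with positive Jacobian determinant.*

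**Assumption 2.2.** *The order condition (2) holds.*

A pair $(r,f)$ satisfying Assumption 2.1 is a *structure*. It implies that the density of $Y$ given $Z=z$ is

$$p_z(y)=f(r_z(y))\det Dr_z(y). \tag{3}$$

Two structures are *equivalent* if they imply the same densities. We call $\tilde r$ a *relabeling* of $r$ if $\tilde r_{ja}=\phi_j\circ r_{ja}$ for increasing functions $\phi_j$ that do not depend on $a$. Relabeling changes only the units of the shocks, and affects no counterfactual.

Let $S\equiv\sum_jK_j$ and $N\equiv\prod_jK_j$. Since all $K_j\ge2$, condition (2) is the same as $N>S$. The *$k$-jet* of a function at a point is its Taylor polynomial of degree $k$ there, recentered at the origin. We use jets to restrict the dependence among shocks.

**Definition 2.1.** A family $\mathcal F$ of positive smooth functions on open subsets of $\mathbf R^J$ is *thin* if, for every $k$, the $k$-jets of its members at all points are covered by countably many smooth images of open subsets of $\mathbf R^{d_k}$, where $d_k=o(k^J)$.

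**Example 2.1.** Consider densities given by a fixed smooth formula involving finitely many parameters and finitely many unknown smooth functions of fewer than $J$ variables. By the chain rule, they form a thin family with $d_k=O(k^{J-1})$. This covers independent shocks, elliptical densities and Archimedean copulas with unknown smooth generators, and mixtures of $L$ product densities or $L$ normals. The class of all finite normal mixtures is a countable union of thin families. ■

**Example 2.2.** Let $Y_1$ be log quantity and $Y_2$ log price. The level curves of $r_{1a}$ are the demand curves under $Z_1=a$, and those of $r_{2a}$ are the supply curves under $Z_2=a$. The direction of $\nabla r_{1a}(y)$ gives the demand elasticity of a market observed at $y$. Condition (2) holds with a binary demand shifter and a ternary cost shifter. ■

### 2.1 Identification

Our first result uses the data only near a single point.

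**Theorem 2.1.** *Let Assumption 2.2 hold, and fix $f$ and a thin family $\mathcal F$. There are an integer $k$ and a countable union $\mathcal E$ of compact Lebesgue null sets of $(k+1)$-jets with the following property. Suppose the structures $(r,f)$ and $(\tilde r,\tilde f)$ imply the same densities near $y$, and $\tilde f$ agrees with a member of $\mathcal F$ near each point $\tilde r_z(y)$. If the $(k+1)$-jet of $r$ at $y$ is not in $\mathcal E$, then*

$$\nabla\tilde r_{ja}(y)\ \text{is proportional to}\ \nabla r_{ja}(y)\quad\text{for all }(j,a). \tag{4}$$

For fixed $\mathcal U$, the functions $r$ satisfying Assumption 2.1 form an open set in the Whitney $C^\infty$ topology, and hence a Baire space (Hirsch, 1976, Chapter 2). A property holds for *generic* $r$ if it holds on a countable intersection of open dense subsets.

**Theorem 2.2.** *Let Assumption 2.2 hold, and fix $f$ and a countable union $\mathcal F$ of thin families. For generic $r$, the following is true of every structure $(\tilde r,\tilde f)$ equivalent to $(r,f)$.*

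*(i) If $\tilde f\in\mathcal F$, then $\tilde r$ is a relabeling of $r$.*

*(ii) Suppose $K_1,K_2\ge3$ and each $\tilde r_{ja}(y)$ is strictly increasing in $a$. If $\tilde f$ agrees with a member of $\mathcal F$ outside some compact subset of its domain, then $\tilde r$ is a relabeling of $r$.*

The rival structure need not be generic or close to the truth. In part (ii), the compact set need not be known, and the dependence among shocks on it is unrestricted.

**Remark 2.1.** The proof only requires the jets of $r$ at rational points to avoid countably many null sets. The conclusions therefore also hold almost surely for any random $r$ whose finite jets at those points have Lebesgue densities. ■

**Remark 2.2.** In a generic system, instruments change slopes as well as levels. Systems in which $r_{ja}-r_{j0}$ is constant are exceptional in our sense, and Theorems 2.1 and 2.2 make no claim about them. ■

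### 2.2 Necessity of the Conditions

Neither the order condition nor the restriction on $\tilde f$ can be dropped from Theorem 2.1.

**Proposition 2.1.** *Let $(r,f)$ be a structure and $y_0\in\mathbf R^J$.*

*(i) Let $J=K_1=K_2=2$, $f\equiv1$, and $r$ be analytic near $y_0$. Suppose $p_{10}p_{01}\ne p_{00}p_{11}$ and $\nabla(p_{10}/p_{00})\ne0$ at $y_0$. Then every pair of directions close to those of $(\nabla r_{10}(y_0),\nabla r_{20}(y_0))$ is attained by a structure with independent shocks that implies the same densities near $y_0$.*

*(ii) For any $K_1,\dots,K_J$ and any matrix $B$ with positive diagonal and positive determinant, there is a structure with $D\tilde r_z\equiv B$ that implies the same densities near $y_0$.*

The two inequalities in part (i) hold for almost every jet, and every finite jet is attained by a polynomial. Thus (2) is exactly the condition under which Theorem 2.1 holds.

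## 3 The Estimator and Its Rate

We estimate $r$ on an open ball $\Omega\subset\mathbf R^J$, under either of two specifications for the shocks.

**Assumption 3.1.** *The sample $\{Y_i,Z_i\}_{i=1}^n$ is i.i.d. from a structure, and either: (I) the shocks are independent, and labeled so that $f\equiv1$; or (G) the shocks have a Gaussian copula, and are labeled so that $f=f_\theta$ is the $N(0,\theta)$ density for an unknown nonsingular correlation matrix $\theta$.*

Write $\alpha=(r,\theta)$ and $F_z(\alpha)\equiv f_\theta(r_z)\det Dr_z$. In case (I), $\theta$ is absent and $F_z(\alpha)=\det Dr_z$. This is unchanged when $r_{ja}$ is replaced by $c_jr_{ja}+d_{ja}$ with $c_j>0$ and $\prod_jc_j=1$. In case (I) only, we therefore fix a nonzero function $0\le\chi\in C_c^\infty(\Omega)$ and select the unique version with

$$\int_\Omega r_{ja}=0\ \text{ for all }(j,a),\qquad \int_\Omega\chi\,\partial_1r_{10}=\dots=\int_\Omega\chi\,\partial_Jr_{J0}. \tag{5}$$

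This normalization leaves the structural surfaces unchanged. Its restrictions are linear, and are continuous in $L^2(\Omega)$ after integrating by parts.

Let $\|\alpha\|_{L^2}\equiv\|r\|_{L^2(\Omega)}+|\theta|$ and $\|\alpha\|_{\infty,l}\equiv\|r\|_{W^{l,\infty}(\Omega)}+|\theta|$. For an integer $\beta$, a constant $M$, and a compact convex set $\Theta$ of nonsingular correlation matrices, the parameter space is

$$\mathcal A\equiv\{\alpha:\ \|r\|_{W^{\beta,\infty}(\Omega)}\le M,\ \ \partial_jr_{ja}\ge1/M\text{ on }\Omega,\ \ \theta\in\Theta,\ \text{ and (5) holds in case (I)}\}.$$

### 3.1 Criterion Function

Let $\kappa$ be a bounded, compactly supported kernel on $\mathbf R^J$ with integral one and vanishing moments of orders $1$ to $\beta-1$. Put $\kappa_h=h^{-J}\kappa(\cdot/h)$ with $h=n^{-1/(2\beta+J)}$. Let $\hat p_z(y)$ be the average of $\kappa_h(y-Y_i)$ over observations with $Z_i=z$, with empty averages set to zero. The estimator is any measurable solution of

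$$\hat\alpha\in\arg\min_{\alpha\in\mathcal A}\ \sum_{z\in\mathcal Z}\int_\Omega\big(F_z(\alpha)-\hat p_z\big)^2. \tag{6}$$

### 3.2 Rate of Convergence

The rank conditions require some notation. At a point $y$, let $X_{jz}$ be the $j^{th}$ column of $(Dr_z)^{-1}$, which is the response of the equilibrium to shock $j$. Let $s_z\equiv\nabla\log p_z$, and write $\xi\cdot v=\sum_i\xi_iv_i$ also for complex vectors. We say *condition (E)* holds at $y$ if, for every $\xi\in\mathbf C^J\setminus\{0\}$, the only $(c,v)\in\mathbf C^S\times\mathbf C^J$ satisfying

$$c_{j0}=0\ \ \forall j,\qquad \xi\cdot v=0,\qquad \sum_jc_{jz_j}\,\xi\cdot X_{jz}+v\cdot(s_z-s_0)=0\ \ \forall z \tag{E}$$

is zero. Next set $k=SJ$. For a $(k+1)$-jet $e$, let $\Gamma(e,\theta)$ be the $k$-jet of $F(e,\theta)$. We call $(e,\theta)$ *regular* if the derivative of $\Gamma$ attains its maximal rank there, and every $(\tilde e,\tilde\theta)$ with the same image under $\Gamma$ has gradients proportional to those of $e$, as in (4).

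The results below are uniform near a reference structure $\alpha^*=(r^*,\theta^*)$, which the estimator does not use.

**Assumption 3.2.** *(i) $\alpha^*$ satisfies (E) on $\bar\Omega$; (ii) Its jets are regular on a dense subset of $\Omega$; (iii) In case (G), no entry of $(\theta^*)^{-1}$ is zero.*

**Assumption 3.3.** *(i) $\beta\ge SJ+2$; (ii) $\alpha^*\in\mathcal A$, the inequalities defining $\mathcal A$ hold strictly for $\alpha^*$ on $\bar\Omega$, and $\theta^*$ is interior to $\Theta$.*

**Proposition 3.1.** *Let Assumption 2.2 hold. Consider case (I), or case (G) with $\theta^*$ outside a Lebesgue null set. For generic $r^*$, there is an open dense subset of $\mathbf R^J$ such that Assumption 3.2 holds for every ball whose closure lies in it.*

The next theorem shows that the inverse problem is well posed.

**Theorem 3.1.** *Under Assumptions 3.2 and 3.3, there are $\epsilon_0>0$ and $C<\infty$ such that, for all $\alpha,\alpha'\in\mathcal A$ with $\|\alpha-\alpha^*\|_{\infty,2}\le\epsilon_0$,*

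$$\|\alpha'-\alpha\|_{L^2}\le C\,\|F(\alpha')-F(\alpha)\|_{L^2(\Omega)} .$$

Fix the law of $Z$ and a ball $\Omega^+\supset\bar\Omega$. Let $\mathcal N_\epsilon$ be the set of structures in the maintained case, normalized as above, with $\|r-r^*\|_{W^{\beta,\infty}(\Omega^+)}+|\theta-\theta^*|\le\epsilon$.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, for every sufficiently small $\epsilon>0$ there are $0<c<C<\infty$ such that, for all large $n$,*

$$c\,n^{-\frac{2\beta}{2\beta+J}}\le\inf_{\check r}\sup_{\alpha\in\mathcal N_\epsilon}E_\alpha\|\check r-r\|^2_{L^2(\Omega)}\le\sup_{\alpha\in\mathcal N_\epsilon}E_\alpha\|\hat\alpha-\alpha\|_{L^2}^2\le C\,n^{-\frac{2\beta}{2\beta+J}},$$

*where the infimum is over all estimators.*

**Remark 3.1.** Only $\beta-1$ derivatives of the densities are controlled, so the bias of $\hat p_z$ can be of order $h^{\beta-1}$. The estimator (6) does not inherit this bias. Up to an error of order $h^\beta$, smoothing the densities is the same as smoothing the structure, and the latter moves $r$ by only $O(h^\beta)$. ■

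## 4 Inference

Consider a scalar parameter

$$\psi(\alpha)=\int_\Omega\Psi(y,r(y),\nabla r(y),\theta)\,dy, \tag{7}$$

where $\Psi$ is smooth on the region $\partial_jr_{ja}>0$ and vanishes for $y$ outside a compact subset of $\Omega$. Examples are an entry of $\theta$ and, for $\omega\in C_c^\infty(\Omega)$, the average demand elasticity $-\int\omega\,\partial_2r_{1a}/\partial_1r_{1a}$. Let $\psi'_\alpha$ and $L_\alpha$ denote the derivatives of $\psi$ and $F$ at $\alpha$. Every such parameter has a square integrable representer.

**Lemma 4.1.** *Under Assumptions 3.2 and 3.3, for $\alpha\in\mathcal A$ in a $\|\cdot\|_{\infty,2}$ neighborhood of $\alpha^*$ there is $g_\alpha\in L^2(\Omega)^N$, continuous in $\alpha$ under that norm, such that*

$$\psi'_\alpha[\alpha'-\alpha]=\sum_z\int_\Omega g_{\alpha,z}\,(L_\alpha[\alpha'-\alpha])_z\qquad\text{for all }\alpha'\in\mathcal A .$$

The representer is computed from $\alpha$ by the least squares formula (20) in the Appendix. We set it to zero outside $\Omega$, and also when that formula is undefined.

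Following Schick (1986), split the sample into halves. Compute $\hat\alpha$ on one half. On the other, let $\bar g_z$ be the average of $g_{\hat\alpha,z}(Y_i)$ over observations with $Z_i=z$, and form

$$\psi(\hat\alpha)+\sum_z\Big\{\bar g_z-\int_\Omega g_{\hat\alpha,z}F_z(\hat\alpha)\Big\}. \tag{8}$$

Let $\hat\psi$ be the mean of (8) and its counterpart with the halves exchanged.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, and let the data be generated by a fixed $\alpha\in\mathcal N_\epsilon$ with $\epsilon$ sufficiently small. Then*

$$\sqrt n(\hat\psi-\psi(\alpha))\xrightarrow{L}N(0,\sigma^2),\qquad\sigma^2=\sum_z\frac{\mathrm{Var}(g_{\alpha,z}(Y)\mid Z=z)}{P(Z=z)}.$$

*Replacing the variances by the held-out sample variances of $g_{\hat\alpha,z}(Y_i)$, and the probabilities by sample frequencies, estimates $\sigma^2$ consistently.*

## 5 Conclusion

Under a semiparametric restriction on the shocks, a few instrument values identify generic nonseparable simultaneous equations. For independent or Gaussian copula shocks, and under rank and smoothness conditions, the structure can be estimated at the usual nonparametric regression rate.

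We have not settled global identification when the shock density is unrestricted in the tails, or when there are two equations and two binary instruments. Proposition 2.1 shows that neither question can be answered positively by a local argument. The large smoothness requirement in Assumption 3.3(i) comes from excluding distant rival structures, and we do not claim it is minimal.

## APPENDIX

The following notation is used throughout.

| Symbol | Meaning |
|---|---|
| $a\lesssim b$ | $a\le Cb$ for a constant $C$ fixed within the proof |
| $b_{ja},\ H_{ja}$ | The gradient and Hessian of $r_{ja}$ |
| $B_z$ | The matrix $Dr_z$, with rows $b_{jz_j}$ |
| $D_k$ | $\binom{k+J}{J}$, the dimension of the space of scalar $k$-jets |
| $\Vert\cdot\Vert_l$ | The norm of $H^l(\Omega)$, with $H^{-l}$ the dual of $H^l_0$ |

Jets of $r$ range over the open set where $r_z\in\mathcal U$ and $\det B_z>0$ for all $z$. By the definition of $X_{jz}$ and by differentiating (3),

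$$\sum_j(b_{jz_j}\cdot v)X_{jz}=v,\qquad s_z=\sum_j\big\{H_{jz_j}X_{jz}+(\partial_j\log f)(r_z)\,b_{jz_j}\big\}. \tag{9}$$

The derivative of (3) with respect to $r$ in the direction $\delta=(\delta_{ja})$ is

$$(L\delta)_z=p_z\sum_j\big\{X_{jz}\cdot\nabla\delta_{jz_j}+(\partial_j\log f)(r_z)\,\delta_{jz_j}\big\}. \tag{10}$$

For a vector field $v$, let $v\cdot\nabla r$ be the direction with components $v\cdot b_{ja}$. Then (9) and (10) give

$$(L(v\cdot\nabla r))_z=p_z(\operatorname{div}v+v\cdot s_z). \tag{11}$$

We need one further rank condition. Given $z,z'\in\mathcal Z$ differing in every coordinate, let $z^{(i)}$ be $z$ with its $i^{th}$ coordinate replaced by $z_i'$, and put $d_i=s_{z^{(i)}}-s_z$. *Condition (R)* holds if, for every such pair, $d_1,\dots,d_J$ are linearly independent and $d_i\cdot X_{iz}\ne0$ for all $i$.

**Lemma A.1.** *Under Assumption 2.2, for any $f$, conditions (E) and (R) hold outside a relatively closed null set of 2-jets.*

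PROOF: Both conditions are open; for (E), homogeneity lets us restrict $\xi$ to the unit sphere. By Fubini's theorem, it suffices to fix the values of $r$ and almost any gradients, and show that the conditions hold for almost all Hessians.

By (9), $H_{iz'_i}$ enters $d_i$ through $H_{iz'_i}X_{iz^{(i)}}$, and enters no other $d_l$. Hence $(d_1,\dots,d_J)$ is a surjective affine function of the Hessians, which settles (R). We treat (E) in three steps.

*Step 1: solutions with $v=0$.* Suppose any $J$ of the gradients are linearly independent. Change coordinates linearly so that $B_0=I$. For $a\ge1$, write $b_{ja}=(m^a_{j1},\dots,m^a_{jJ})$, whose entries are all nonzero. The sum $\sum_jc_{jz_j}\xi\cdot X_{jz}$ is the derivative of $\log\det B_z$ when each $b_{ja}$ moves in the direction $c_{ja}\xi$. Suppose it vanishes for all $z$, with all $c_{j0}=0$.

If $z_j=a$ is the only nonzero coordinate of $z$, then $\det B_z=m^a_{jj}$, so $c_{ja}\xi_j=0$. Choose $i$ with $\xi_i\ne0$, so that $c_{i1}=0$. For $j$ with $\xi_j=0$, take $z_i=1$, $z_j=a$ and all other coordinates zero. Then $\det B_z=m^1_{ii}m^a_{jj}-m^1_{ij}m^a_{ji}$, whose derivative is $-m^1_{ij}c_{ja}\xi_i$. Thus $c=0$.

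*Step 2: a rank bound.* Let $T$ be the derivative of $b\mapsto(\log\det B_z-\log\det B_0)_z$. We claim that, for almost all $b$,

$$\operatorname{rank}T\ge J(S-J)-(J-1). \tag{12}$$

The entries of $T$ are rational in $b$, so one such point suffices. Consider the slice $B_0=I$ with nonzero entries $m^a_{ij}$, which has dimension $J(S-J)$. The determinants for $z$ with one or two nonzero coordinates give all $m^a_{jj}$ and all products $m^a_{ij}m^{a'}_{ji}$. Fixing the $J-1$ numbers $m^1_{1j}$, $j\ge2$, then determines all $m^a_{j1}$ and $m^a_{1j}$.

For $1<i<j$, the determinant with $z_1=z_i=z_j=1$ and other coordinates zero gives
$$m^1_{1i}m^1_{ij}m^1_{j1}+m^1_{1j}m^1_{ji}m^1_{i1}.$$
Since $m^1_{ij}m^1_{ji}$ is known, this leaves at most two values for $m^1_{ij}$, and each determines all $m^a_{ij}$ and $m^a_{ji}$. The fibers in the slice therefore have dimension at most $J-1$. The constant rank theorem gives (12).

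*Step 3: solutions with $v\ne0$.* Allow the Hessians to be complex symmetric matrices. Fix nonzero $\xi,v$ with $\xi\cdot v=0$. By (9), $(v\cdot(s_z-s_0))_z$ is affine in the Hessians, with linear part $T((H_{ja}v)_{ja})$. The vectors $H_{ja}v$ are arbitrary, so this linear part has the rank of $T$.

A solution of (E) with this $(\xi,v)$ requires the vector to lie in a fixed subspace of dimension $S-J$. By (12), the Hessians for which this happens form an empty set or an affine space of codimension at least

$$(J-1)(S-J-1)\ge2J-2,$$

where the inequality is the order condition $S-J\ge3$. The pairs $([\xi],[v])$ with $\xi\cdot v=0$ form a projective variety of dimension $2J-3$. By Step 1, solvability is an algebraic condition on $([\xi],[v],H)$. The Hessians violating (E) therefore lie in a proper complex algebraic set, whose real points are null. ■

For $c\in\mathbf C^S$ and an antisymmetric $J\times J$ matrix $\Lambda$, define

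$$\big(\Sigma(\xi)(c,\Lambda)\big)_z\equiv\xi\cdot\Big(\sum_ic_{iz_i}X_{iz}+\Lambda s_z\Big).$$

Thus $\Sigma(\xi)$ is a matrix with $N$ rows whose entries are linear in $\xi$. For rival gradients $\tilde b$ with all $\tilde B_z$ invertible, let $\tilde w_{ja}(\xi)$ be the column with entries $1\{z_j=a\}\,\xi\cdot\tilde X_{jz}$.

**Lemma A.2.** *Let (E) and (R) hold. If some $\tilde b_{ja}$ is not proportional to $b_{ja}$, then one of the matrices $[\Sigma(\xi),\tilde w_{ja}(\xi)]$ has a minor of order $S+1$ that is a nonzero polynomial in $\xi$.*

PROOF: Suppose all these minors vanish identically, and fix $(j,a)$. For complex $\xi\ne0$, the vector $v=\Lambda'\xi$ ranges over all solutions of $\xi\cdot v=0$. By (9), adding $b_{il}\cdot u$ to every $c_{il}$ adds $\xi\cdot u$ to each entry of $\Sigma(\xi)(c,\Lambda)$. Hence the range of $\Sigma(\xi)$ consists of the vectors

$$\Big(t+\sum_ic_{iz_i}\,\xi\cdot X_{iz}+v\cdot(s_z-s_0)\Big)_z,\qquad t\in\mathbf C,\quad c_{i0}=0\ \ \forall i,\quad\xi\cdot v=0. \tag{13}$$

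The entry $z=0$ equals $t$, so (E) makes this representation unique. In particular, $\Sigma(\xi)$ has rank $1+(S-J)+(J-1)=S$.

It follows that $\tilde w_{ja}(\xi)$ has the form (13) for every $\xi\ne0$, with unique coefficients $t(\xi),c(\xi),v(\xi)$. By Cramer's rule they are holomorphic on $\mathbf C^J\setminus\{0\}$. By uniqueness they are homogeneous of degrees $1$, $0$ and $1$. Since $J\ge2$, Hartogs' theorem extends them holomorphically to the origin. Thus $c$ is constant, while $t$ and $v$ are linear.

The identity $\xi\cdot v(\xi)=0$ gives $v(\xi)=\Lambda'\xi$ with $\Lambda$ antisymmetric. Absorbing the linear form $t(\xi)-\xi\cdot\Lambda s_0$ into $c$ by (9), we obtain constants $(c,\Lambda)$ with

$$\sum_ic_{iz_i}X_{iz}+\Lambda s_z=1\{z_j=a\}\tilde X_{jz}\qquad\text{for all }z. \tag{14}$$

Choose $z$ with $z_j\ne a$, and $z'$ as in (R). For $i\ne j$, the right side of (14) vanishes at both $z$ and $z^{(i)}$. Multiply these two equations by $b_{lz_l}$, for $l\ne i$, and subtract. This gives $b_{lz_l}\cdot\Lambda d_i=0$, so $\Lambda d_i$ is a multiple of $X_{iz}$. Since $d_i\cdot\Lambda d_i=0$ and $d_i\cdot X_{iz}\ne0$, the multiple is zero. Thus $\Lambda$ annihilates $J-1$ independent vectors. An antisymmetric matrix has even rank, so $\Lambda=0$.

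The equations (14) with $z_j\ne a$ now show that all entries of $c$ other than $c_{ja}$ vanish. Therefore $\tilde X_{jz}=c_{ja}X_{jz}$ whenever $z_j=a$. As $(j,a)$ was arbitrary, each column of $\tilde B_z^{-1}$ is proportional to the corresponding column of $B_z^{-1}$. The same is then true of the rows of $\tilde B_z$ and $B_z$, a contradiction. ■

**Lemma A.3.** *Let Assumption 2.2 hold, and fix $f$ and $k\ge1$. Let $t\mapsto(q_z(t))_{z\in\mathcal Z}$ be a smooth map from an open subset of $\mathbf R^d$ to $N$-tuples of $k$-jets, where*

$$d<S+D_k\Big(1-\frac{SJ}{k+1}\Big). \tag{15}$$

*Then there is a countable union of compact null sets such that, if the $(k+1)$-jet of $r$ at $y$ lies outside it, (4) holds for every $\tilde r\in C^{k+1}$ and $\tilde f$ with two properties: the implied densities have the same $k$-jets at $y$ as those of $(r,f)$, and the $k$-jets of $\tilde f$ at the points $\tilde r_z(y)$ equal $(q_z(t))_z$ for some $t$.*

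PROOF: Let $e$ and $\tilde e$ be the $(k+1)$-jets of $r$ and $\tilde r-\tilde r(y)$, viewed as polynomials in $x$. Define $G_z(e,\tilde e,t)$ as the $k$-jet at zero of

$$\log\{f(e_z)\det De_z\}-\log\{q_z(t)(\tilde e_z)\det D\tilde e_z\}.$$

This is a smooth map on the open set where both expressions in braces are positive at zero. Call $(e,\tilde e,t)$ *bad* if $G=0$, $e$ satisfies (E) and (R), and (4) fails.

At a bad point, Lemma A.2 provides a square submatrix $Q(\xi)$ of order $S+1$ with $\Delta\equiv\det Q\not\equiv0$. We claim that the corresponding $S+1$ components of $G$ have a surjective derivative there.

Let $\pi$ be a homogeneous polynomial of degree $l+1$, with $0\le l\le k$. Up to terms of degree above $l$:

- Moving $e$ in the direction $c\pi$ changes $G$ by $\Sigma(\nabla\pi)(c,0)$, by (10).
- Moving $\tilde e_{ja}$ in the direction $-\pi$ changes $G$ by $\tilde w_{ja}(\nabla\pi)$, again by (10).
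- Moving $e$ in the direction $v\cdot\nabla e$, with $v=\Lambda'\nabla\pi$, changes $G$ by $\Sigma(\nabla\pi)(0,\Lambda)$. This follows from (11), because $\operatorname{div}v=0$. Truncating this direction at degree $k+1$ does not affect the $k$-jet of the change.

Thus, for any vector $\boldsymbol\pi$ of $S+1$ such polynomials, the derivative of the selected components attains $Q(\partial)\boldsymbol\pi$ plus terms of degree above $l$.

The operator $\Delta(\partial)$ maps homogeneous polynomials of degree $l+S+1$ onto those of degree $l$. Indeed, under the inner product $(P_1,P_2)\mapsto P_1(\partial)P_2(0)$ its adjoint is multiplication by $\Delta$, which is injective. Since $Q\operatorname{adj}Q=\Delta I$, the vector $Q(\partial)\boldsymbol\pi$ can be any vector of homogeneous polynomials of degree $l$. Matching degrees $l=0,\dots,k$ in turn proves the claim.

The bad points therefore lie in finitely many submanifolds of codimension $(S+1)D_k$. Using $D_{k+1}-D_k=JD_k/(k+1)$, their dimension is

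$$SD_{k+1}+S(D_{k+1}-1)+d-(S+1)D_k=SD_{k+1}+d-S-D_k\Big(1-\frac{SJ}{k+1}\Big).$$

By (15), this is less than $SD_{k+1}$, the dimension of the space of jets $e$. The projection of these submanifolds on that space is thus a countable union of compact null sets. Adding the exceptional set of Lemma A.1 completes the proof. ■

PROOF OF THEOREM 2.1: The $N$-tuples of $k$-jets from $\mathcal F$ are covered by countably many smooth maps with $d=Nd_k=o(k^J)$. Since $D_k\sim k^J/J!$, condition (15) holds for large $k$. Take the union of the sets given by Lemma A.3. ■

PROOF OF THEOREM 2.2: Let $\mathcal F'$ consist of $\mathcal F$ and all locally defined functions

$$u\mapsto f(\phi_1(u_1),\dots,\phi_J(u_J))\prod_j\phi_j'(u_j),\qquad\phi_j\text{ smooth},\ \ \phi_j'>0. \tag{16}$$

The functions (16) form a thin family with $d_k=J(k+2)$. Finite unions of thin families are thin, so $\mathcal F'$ is the union of an increasing sequence of thin families.

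Apply Theorem 2.1 to each family in this sequence. If $K_1,K_2\ge3$, also apply it to the two subsystems obtained by deleting the largest value of $Z_1$, or that of $Z_2$. Both subsystems satisfy (2). Require the jets of $r$ at every rational point to avoid all the resulting exceptional sets.

Avoiding one compact null set at one point is an open condition on $r$. It is dense, because adding a small polynomial times a cutoff function perturbs the jet arbitrarily. Our requirement therefore holds for generic $r$.

(i) Assume only that $\tilde f$ agrees with a member of $\mathcal F'$ near every point. Then (4) holds at all rational points, and by continuity everywhere. For $z_j=a$, the function $\tilde r_{ja}\circ r_z^{-1}$ on the box $\mathcal U$ thus depends only on $u_j$. Hence $\tilde r_{ja}=\phi_{ja}\circ r_{ja}$, with $\phi_{ja}$ increasing by Assumption 2.1(iii). By equivalence, $\phi_{ja}$ carries the law of $U_j$ to that of $\tilde U_j$. Only one increasing map does so, and hence $\phi_{ja}$ does not depend on $a$.

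(ii) Let $\mathcal D$ be the set of points near which $\tilde f$ agrees with no member of $\mathcal F'$. It is compact, and by the preceding paragraph it suffices to show it is empty.

Suppose not, and let $\bar u$ minimize $\sum_ju_j$ over $\mathcal D$. Let $\bar z=(K_1-1,\dots,K_J-1)$ and $\bar y=\tilde r_{\bar z}^{-1}(\bar u)$. For $z\ne\bar z$, monotonicity makes the coordinate sum of $\tilde r_z(\bar y)$ smaller than that of $\bar u$. Hence $\tilde r_z(y)\notin\mathcal D$ for all $z\ne\bar z$ and all $y$ near $\bar y$.

Neither subsystem contains $\bar z$, and together they involve every pair $(j,a)$. Theorem 2.1 and continuity therefore give (4) near $\bar y$. Thus $r_{\bar z}\circ\tilde r_{\bar z}^{-1}$ acts coordinate by coordinate near $\bar u$, with positive derivatives. Equality of the densities at $\bar z$ now shows that $\tilde f$ has the form (16) near $\bar u$. This contradicts $\bar u\in\mathcal D$. ■

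PROOF OF PROPOSITION 2.1: (i) Write $\{g,g'\}=\partial_1g\,\partial_2g'-\partial_2g\,\partial_1g'$, so that $p_{aa'}=\{r_{1a},r_{2a'}\}$. Put $A=p_{10}/p_{00}$, $C=p_{01}/p_{00}$ and $W=AC-p_{11}/p_{00}$, so that $W(y_0)\ne0$. Consider the following equations for $(g_1,g_2,\mu)$:

$$\{g_1,g_2\}=p_{00},\qquad\{A,g_1\}+\{\mu,g_2\}=0,\qquad\{W/\mu,g_1\}+\{C,g_2\}=0. \tag{17}$$

The last two say that $A\,dg_1+\mu\,dg_2$ and $(W/\mu)\,dg_1+C\,dg_2$ are closed. Let $\tilde r_{11}$ and $\tilde r_{21}$ be local primitives of these forms, and set $\tilde r_{10}=g_1$, $\tilde r_{20}=g_2$. Direct calculation gives $\{\tilde r_{1a},\tilde r_{2a'}\}=p_{aa'}$. The true $r$ arises in this way from some $\mu^0\ne0$.

Choose gradients for $g_1,g_2$ at $y_0$ in the prescribed directions, close to the true ones and scaled to satisfy the first equation. For any $\mu(y_0)\ne0$, the other two equations determine $\nabla\mu(y_0)$.

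For $\xi\in\mathbf R^2$, write $[g]=\xi_2\partial_1g-\xi_1\partial_2g$. The Jacobian determinant of (17), with respect to moving the three gradients along $\xi$, equals

$$-\big(\mu^{-2}W[g_1]^2[A]+\mu^{-1}[g_1][g_2][W]+[g_2]^2[C]\big).$$

Choose $\xi$ with $[g_1][A]\ne0$ at $y_0$. The determinant then vanishes for at most two values of $\mu(y_0)$. Pick another value, close to $\mu^0(y_0)$. By the implicit function theorem, (17) can be solved analytically for the derivatives normal to the line $\xi\cdot(y-y_0)=0$. The Cauchy–Kovalevskaya theorem, with affine data on that line, gives a solution with the chosen gradients.

All four gradients of $\tilde r$ at $y_0$ are close to the true ones, so the sign restrictions hold there. Subtract constants so that $\tilde r(y_0)=0$, and cut off the nonlinear part of $\tilde r$ outside a small ball. Each $\tilde r_z$ is then a $C^1$-small perturbation of an affine isomorphism, and hence a diffeomorphism of $\mathbf R^2$. Finally, let $\tilde f$ be a positive smooth product density equal to one near the origin.

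(ii) Let $\tilde r_z(y)=By+z$, and set $\tilde f(By+z)=p_z(y)/\det B$ for $y$ in a small ball around $y_0$. The $N$ images of its closure are disjoint and receive total mass below one. Hence $\tilde f$ extends to a positive smooth density on $\mathbf R^J$. ■

PROOF OF PROPOSITION 3.1: Apply Lemma A.3 with $k=SJ$. In case (I), take $d=0$. In case (G), take $t=(\tilde r(y),\tilde\theta)$, so that $d=S+J(J-1)/2$. Condition (15) holds because $D_k/(k+1)\ge(k+2)/2>J^2$.

The map $\Gamma$ is real analytic on the product of the full jet space and the convex set of nonsingular correlation matrices. Its rank is therefore maximal outside a closed null set, and for almost every $\theta^*$ the section of that set at $\theta^*$ is null. Assumption 3.2(iii) also holds for almost every $\theta^*$.

As in the proof of Theorem 2.2, the jets of a generic $r^*$ are then regular and satisfy (E) at all rational points. The set where (E) holds is open. In case (I), both properties are invariant under the transformations used to impose (5). ■

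The next lemma is the classical coercivity estimate of Nečas (1966) and Smith (1970), in the form we need.

**Lemma A.4.** *Let $P$ be a first order linear differential operator with coefficients smooth on $\bar\Omega$. Suppose its principal symbol is injective for all $y\in\bar\Omega$ and $\xi\in\mathbf C^J\setminus\{0\}$. Then $\|V\|_0\lesssim\|PV\|_{-1}+\|V\|_{-1}$ for all $V\in L^2(\Omega)$.*

PROOF: We use Nečas' inequality: $\|V\|_l\lesssim\|V\|_{l-1}+\|\nabla V\|_{l-1}$ for every integer $l$ on a bounded Lipschitz domain (see Amrouche and Girault, 1994). Iterating it gives, for any $m\ge1$,
$$\|V\|_0\lesssim\sum_{|\gamma|=m}\|\partial^\gamma V\|_{-m}+\|V\|_{-1}.$$

Let $P_y$ be the principal part of $P$ with coefficients frozen at $y$. The maximal minors of its symbol have no common nonzero complex root. By the Nullstellensatz and Cramer's rule, there is $m$ such that $\partial^\gamma V=R_\gamma P_yV$ for all $|\gamma|=m$, where $R_\gamma$ has constant coefficients and order $m-1$. This proves the estimate for $P_y$.

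If $V$ vanishes outside a ball of radius $\rho$ around $y$, then $\|(P-P_y)V\|_{-1}\lesssim\rho\|V\|_0+\|V\|_{-1}$. For small $\rho$, the estimate thus holds for $P$ and such $V$. A finite partition of unity on $\bar\Omega$ finishes the proof, since commutators of $P$ with cutoff functions have order zero. ■

**Lemma A.5.** *Let Assumptions 3.2 and 3.3 hold. (i) If $\alpha\in\mathcal A$ and $F(\alpha)=F(\alpha^*)$ on $\Omega$, then $\alpha=\alpha^*$ on $\Omega$. (ii) Suppose $\delta$ is smooth and square integrable on $\Omega$, satisfies (5) in case (I), and $L_{\alpha^*}(\delta,\tau)=0$, where $\tau$ is a direction for $\theta$. Then $(\delta,\tau)=0$.*

PROOF: (i) Elements of $\mathcal A$ have $SJ+1$ continuous derivatives. By Assumption 3.2(ii) and continuity, the gradients of $r$ and $r^*$ are proportional on $\Omega$. Locally, then, $r_{ja}=\phi_{ja}(r^*_{ja})$ with $\phi'_{ja}>0$. For each $z$, on an open box,

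$$f_\theta(\phi_{1z_1}(u_1),\dots,\phi_{Jz_J}(u_J))\prod_j\phi'_{jz_j}(u_j)=f_{\theta^*}(u). \tag{18}$$

In case (I), this forces $\phi'_{ja}$ to be a constant $c_j$ free of $a$, with $\prod_jc_j=1$. Since $\Omega$ is connected, $r_{ja}=c_jr^*_{ja}+d_{ja}$ throughout, and (5) gives $r=r^*$.

In case (G), take logarithms and mixed derivatives in (18). For $i\ne j$ this gives
$$(\theta^{-1})_{ij}\,\phi'_{iz_i}\phi'_{jz_j}=((\theta^*)^{-1})_{ij}\ne0.$$
So each $\phi_{ja}$ is affine, and (18) extends analytically to $\mathbf R^J$. Both laws have standard normal marginals. Hence each $\phi_{ja}$ is the identity, and $\theta=\theta^*$.

(ii) At a point with a regular jet, the jet of $\delta$ together with $\tau$ lies in the kernel of the derivative of $\Gamma$. The rank of $\Gamma$ is locally constant there, so this vector is tangent to a curve in the fiber of $\Gamma$. Along that curve the gradients stay proportional to those of $r^*$. Thus $\nabla\delta_{ja}$ is proportional to $\nabla r^*_{ja}$ at the point, and by continuity on all of $\Omega$.

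Locally $\delta_{ja}=\zeta_{ja}(r^*_{ja})$, and for each $z$, on an open box,

$$\sum_j\partial_j\{\zeta_{jz_j}(u_j)f_{\theta^*}(u)\}+\partial_\theta f_{\theta^*}(u)[\tau]=0. \tag{19}$$

In case (I), this gives $\delta_{ja}=\lambda_jr^*_{ja}+d_{ja}$ with $\sum_j\lambda_j=0$, and (5) gives $\delta=0$.

In case (G), divide by $f_{\theta^*}$ and take mixed derivatives. This shows that $\zeta'_{iz_i}(u_i)+\zeta'_{jz_j}(u_j)$ is constant for $i\ne j$. So each $\zeta_{ja}$ is affine, and (19) extends to $\mathbf R^J$. Integrating against $u_j$ and $u_j^2$ gives $E[\zeta_{ja}(U_j)]=E[U_j\zeta_{ja}(U_j)]=0$. Hence $\zeta=0$, and then $\tau=0$. ■

Let $\mathbf H$ be the Hilbert space of triples $x=(v,w,\tau)$ with $v\in L^2(\Omega)^J$, $\operatorname{div}v\in L^2(\Omega)$, $w\in H^1(\Omega)^S$ and all $w_{j0}=0$. At $\alpha$, we let $x$ represent the direction $(\delta,\tau)$ with $\delta=v\cdot\nabla r+w$. If $r\in C^2(\bar\Omega)$ and $B_0$ is invertible on $\bar\Omega$, every $\delta\in C^1(\bar\Omega)$ is represented, by taking $v=B_0^{-1}(\delta_{10},\dots,\delta_{J0})'$. Moreover, $\|(\delta,\tau)\|_{L^2}\lesssim\|x\|_{\mathbf H}$.

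By (11),

$$(L_\alpha(\delta,\tau))_z=p_z(\operatorname{div}v+v\cdot s_z)+(L_\alpha(w,\tau))_z .$$

Let $\mathcal L_\alpha x$ list these $N$ functions. In case (I), it also lists the values at $\delta$ of the linear functionals that (5) sets to zero. The coefficients involve at most two derivatives of $r$. Hence, for $\alpha$ near $\alpha^*$ under $\|\cdot\|_{\infty,2}$, $\mathcal L_\alpha$ is a bounded operator into the product of $L^2(\Omega)^N$ and a Euclidean space, and it is norm continuous in $\alpha$.

**Lemma A.6.** *Under Assumptions 3.2 and 3.3, $\|x\|_{\mathbf H}\lesssim\|\mathcal L_\alpha x\|$ uniformly over $\alpha\in\mathcal A$ in a $\|\cdot\|_{\infty,2}$ neighborhood of $\alpha^*$.*

PROOF: By norm continuity, it suffices to consider $\alpha^*$. For $V=(v,(W_{ja})_{a\ge1})$, with the convention $W_{j0}=0$, let $PV$ list

$$\operatorname{div}v,\qquad\operatorname{curl}W_{ja},\qquad\nabla\Big\{\sum_jX_{jz}\cdot W_{jz_j}+v\cdot(s_z-s_0)\Big\}.$$

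Here curl denotes the antisymmetric part of the Jacobian. In the kernel of the principal symbol at a complex $\xi\ne0$, the curl equations force $W_{ja}=c_{ja}\xi$. The remaining equations are then those in (E). So the symbol is injective, and Lemma A.4 applies.

Take $V=(v,\nabla w)$, whose curls vanish, and write $a_z=(\mathcal L_{\alpha^*}x)_z/p_z$. Then $\operatorname{div}v$ equals $a_0$ plus smooth multiples of $v$ and $\tau$. The expression in braces equals $a_z-a_0$ plus smooth multiples of $w$ and $\tau$. Lemma A.4 bounds $\|V\|_0$, and the equation for $\operatorname{div}v$ then bounds $\|\operatorname{div}v\|_0$. Together they give

$$\|x\|_{\mathbf H}\lesssim\|\mathcal L_{\alpha^*}x\|+\|v\|_{-1}+\|w\|_0+|\tau| .$$

The last three terms are compact seminorms on $\mathbf H$. If the lemma failed, unit vectors with $\mathcal L_{\alpha^*}x_m\to0$ would thus have a convergent subsequence, whose limit is a nonzero element $x$ of the kernel.

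For this $x$, $PV$ is a combination of $V$, $w$ and $\tau$ with smooth coefficients. If $V\in H^l_{loc}$, then $PV\in H^l_{loc}$, and interior elliptic regularity gives $V\in H^{l+1}_{loc}$. So $x$ is smooth in $\Omega$, and Lemma A.5(ii) gives $(\delta,\tau)=0$. This implies $v=0$ and $w=0$, a contradiction. ■

PROOF OF THEOREM 3.1: Write $\alpha'-\alpha=(\delta,\tau)$. First suppose both points are within $\eta$ of $\alpha^*$ under $\|\cdot\|_{\infty,2}$. Taylor's theorem gives, pointwise,

$$|F(\alpha')-F(\alpha)-L_\alpha(\delta,\tau)|\lesssim|\nabla\delta|^2+|\delta|^2+|\tau|^2 .$$

The Gagliardo–Nirenberg inequality gives $\|\nabla\delta\|_{L^4}^2\lesssim\|\delta\|_{L^2}\|\delta\|_{W^{2,\infty}}$ (Nirenberg, 1959). The $L^2$ norm of the remainder is therefore at most a constant times $\|\alpha'-\alpha\|_{L^2}\|\alpha'-\alpha\|_{\infty,2}$. Since $\delta$ satisfies (5) in case (I), Lemma A.6 yields

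$$\|\alpha'-\alpha\|_{L^2}\lesssim\|F(\alpha')-F(\alpha)\|_0+\eta\|\alpha'-\alpha\|_{L^2}.$$

Fix $\eta$ small enough to absorb the last term.

The set $\mathcal A$ is compact under $\|\cdot\|_{\infty,2}$. By Lemma A.5(i), there is $c>0$ with $\|F(\alpha')-F(\alpha^*)\|_0\ge c$ whenever $\|\alpha'-\alpha^*\|_{\infty,2}\ge\eta$. Choose $\epsilon_0\le\eta$ so that $\|F(\alpha)-F(\alpha^*)\|_0\le c/2$. The inequality then also holds for these $\alpha'$, because $\mathcal A$ is bounded. ■

The next lemma is a higher order version of a commutator estimate familiar from Constantin et al. (1994).

**Lemma A.7.** *Uniformly over $\alpha\in\mathcal N_\epsilon$ and on $\Omega$, $\kappa_h*F(r,\theta)-F(\kappa_h*r,\theta)=O(h^\beta)$.*

PROOF: Write $F(\alpha)=\Phi(R)$, where $R=(r,\nabla r)$ and $\Phi$ is smooth. Fix $y$, and let

$$\Delta(t)=R(y-t)-R(y),\qquad Q(x)=\Phi(R(y)+x)-\Phi(R(y))-\Phi'(R(y))x .$$

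The constant and linear terms cancel, so the difference to be bounded equals

$$\int\kappa_h(t)Q(\Delta(t))\,dt-Q\Big(\int\kappa_h(t)\Delta(t)\,dt\Big).$$

We have $\Delta(t)=P(t)+O(|t|^{\beta-1})$, where $P$ is a polynomial of degree at most $\beta-2$ with bounded coefficients and $P(0)=0$. The second term is therefore $O(h^{2\beta-2})$.

Since $|\nabla Q(x)|\lesssim|x|$, we also have $Q(\Delta(t))=Q(P(t))+O(|t|^\beta)$. The function $Q\circ P$ vanishes at zero and has uniformly bounded derivatives up to order $\beta$ nearby. By the moment conditions on $\kappa$, the first term is $O(h^\beta)$. ■

PROOF OF THEOREM 3.2: *Upper bound.* Let $\alpha^h=(\kappa_h*r,\theta)$, renormalized to satisfy (5) in case (I). We have $\kappa_h*r-r=O(h^\beta)$ on $\Omega$. The normalizing constants are thus $c_j=1+O(h^\beta)$ and $d_{ja}=O(h^\beta)$, and they leave $F$ unchanged. Hence, uniformly on $\mathcal N_\epsilon$,
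$$\|\alpha^h-\alpha\|_{L^2}\lesssim h^\beta,\qquad\|\alpha^h-\alpha^*\|_{\infty,\beta}\lesssim\epsilon+o(1).$$

For small $\epsilon$ and large $n$, Assumption 3.3(ii) gives $\alpha^h\in\mathcal A$, and Theorem 3.1 applies at $\alpha^h$. Together with (6) and Lemma A.7, it yields

$$\|\hat\alpha-\alpha^h\|_{L^2}\lesssim\|F(\hat\alpha)-F(\alpha^h)\|_0\le2\|\hat p-F(\alpha^h)\|_0\lesssim\|\hat p-\kappa_h*p\|_0+h^\beta .$$

Conditioning on the cell sizes gives $E\|\hat p-\kappa_h*p\|_0^2\lesssim(nh^J)^{-1}=h^{2\beta}$, which proves the bound.

*Lower bound.* Place $m\asymp h^{-J}$ disjoint balls of radius $h$, with centers $y_l$, in a fixed ball inside $\Omega$. In case (I), choose that ball disjoint from the support of $\chi$. Let $\rho$ be a nonzero smooth radial function compactly supported in the open unit ball. Let $O(t)$ denote rotation by the angle $t$ in the first two coordinates.

For $\omega\in\{0,1\}^m$ and small $\eta>0$, define on the $l^{th}$ ball

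$$T_\omega(y)=y_l+O\big(\omega_l\,\eta h^{\beta-1}\rho((y-y_l)/h)\big)(y-y_l),$$

and let $T_\omega$ be the identity elsewhere. It rotates each sphere around $y_l$, so it is a volume preserving diffeomorphism. The derivatives of $T_\omega-\mathrm{id}$ of order $i\le\beta$ are bounded by a constant times $\eta h^{\beta-i}$. Hence $(r^*\circ T_\omega,\theta^*)\in\mathcal N_\epsilon$ for small $\eta$; in case (I), the restrictions (5) are preserved.

The implied densities are $p_z^*\circ T_\omega$. Changing one coordinate of $\omega$ changes them by at most a constant times $\eta h^\beta$, on one ball. The Kullback–Leibler divergence between the two laws of the sample is therefore $\lesssim n\eta^2h^{2\beta+J}=\eta^2$.

On that ball, with $x=(y-y_l)/h$, the change in $r_{10}$ is

$$\pm\eta h^\beta\rho(x)\{x_1\partial_2r^*_{10}(y_l)-x_2\partial_1r^*_{10}(y_l)\},$$

up to a remainder of order $h^{\beta+1}$. As $\partial_1r^*_{10}\ge1/M$, its squared $L^2$ norm is $\gtrsim\eta^2h^{2\beta+J}$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a multiple of $mh^{2\beta+J}\asymp h^{2\beta}$. ■

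PROOF OF LEMMA 4.1: Integrating by parts in (7) shows that $\psi'_\alpha$ is a bounded functional under $\|\cdot\|_{L^2}$, and that it is norm continuous in $\alpha$ under $\|\cdot\|_{\infty,2}$. It therefore has a Riesz representer $\nu_\alpha\in\mathbf H$ that is continuous in $\alpha$. By Lemma A.6, the element

$$\mathcal L_\alpha(\mathcal L_\alpha^*\mathcal L_\alpha)^{-1}\nu_\alpha \tag{20}$$

is well defined and continuous near $\alpha^*$. Its inner product with $\mathcal L_\alpha x$ equals $\langle\nu_\alpha,x\rangle_{\mathbf H}$. Let $g_\alpha$ be its component in $L^2(\Omega)^N$. The claim follows because the Euclidean component of $\mathcal L_\alpha x$ vanishes when $x$ represents $\alpha'-\alpha$. ■

PROOF OF THEOREM 4.1: By Theorem 3.2, $e_n\equiv\|\hat\alpha-\alpha\|_{L^2}=O_p(n^{-\beta/(2\beta+J)})$. Interpolating between $L^2$ and $W^{\beta,\infty}$ (Nirenberg, 1959) gives
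$$\|\hat\alpha-\alpha\|_{\infty,2}\lesssim e_n^{(2\beta-4)/(2\beta+J)}.$$
Thus Lemma 4.1 applies at $\hat\alpha$ with probability tending to one, and $\|g_{\hat\alpha}-g_\alpha\|_0=o_p(1)$.

The difference between (8) and $\psi(\alpha)$ is

$$\sum_z\Big\{\bar g_z-\int_\Omega g_{\hat\alpha,z}\,p_z\Big\}+\Big[\psi(\hat\alpha)-\psi(\alpha)+\sum_z\int_\Omega g_{\hat\alpha,z}\{F_z(\alpha)-F_z(\hat\alpha)\}\Big].$$

Expand the square bracket around $\hat\alpha$. Its linear terms cancel by Lemma 4.1. As in the proof of Theorem 3.1, what remains is at most a constant times

$$e_n\|\hat\alpha-\alpha\|_{\infty,2}=O_p\big(n^{-\beta(4\beta+J-4)/(2\beta+J)^2}\big).$$

This is $o_p(n^{-1/2})$ when $4\beta^2>2\beta J+8\beta+J^2$, which holds because $\beta\ge2J^2+2$.

Condition on the half used to compute $\hat\alpha$ and on all the $Z_i$. The densities are bounded on $\Omega$, so Chebyshev's inequality shows that replacing $g_{\hat\alpha}$ by $g_\alpha$ changes the first sum by $o_p(n^{-1/2})$. Averaging over the two halves gives

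$$\sqrt n(\hat\psi-\psi(\alpha))=\frac1{\sqrt n}\sum_{i=1}^n\sum_z\frac{1\{Z_i=z\}}{P(Z=z)}\Big\{g_{\alpha,z}(Y_i)-\int_\Omega g_{\alpha,z}\,p_z\Big\}+o_p(1).$$

The central limit theorem yields the first claim. By the conditional Markov inequality, the held-out mean square of $g_{\hat\alpha,z}-g_{\alpha,z}$ is $o_p(1)$. The second claim then follows from the law of large numbers. ■
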